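# A Short Proof of the Sample Complexity Bound for Weakly-Coupled MDPs with Uniformly Mixing Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zurek, Chen, Wang and Xie bounded the optimality gap of the plug-in ID policy for average-reward weakly coupled Markov decision processes with $N$ heterogeneous, uniformly mixing arms, learned from a generative model. We give a short, self-contained proof of their theorem that uses no Lyapunov function and no earlier planning guarantee. Comparing the controlled system with independent arms yields a scalar recursion for the probability that an arm is denied its intended action, and a geometric series bounds the solution. For the same policy and under the same assumptions, the argument also removes all dependence on $N$ from the statistical term of the bound.

## 1 Introduction

A weakly coupled Markov decision process (WCMDP) [4] describes $N$ small MDPs, called arms, that draw on common resources. Typical examples are machines that share a repair crew and patients who share a clinic. Each arm may have its own dynamics, rewards and costs. The arms interact only through $K$ budgets, which must be respected in every period.

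The joint state space is exponentially large in $N$, so tabular learning guarantees are of little use. Wu et al. [16, 17] avoid this growth by estimating each arm separately and passing the estimates to the ID policy with reassignment of Zhang, Hong and Wang [18]. Suppose that the arms mix uniformly, that each has $S$ states and $A$ actions, and that each state–action pair of each arm is sampled $n$ times. Their theorem says that, with probability at least $1-\eta$, the optimality gap is

$$O\Big(N\sqrt{\tfrac{S+\log(SAN/\eta)}{n}}\Big)+O\Big(\tfrac1{\sqrt N}\Big).\tag{1}$$

To our knowledge, theirs is the only existing proof. It starts from the projection-based Lyapunov function of [18] and needs three facts about it: a drift inequality, a bound on its size, and an inequality relating it to the reward. The analysis is then transferred between the true and the empirical model, once in each direction. This raises a question: *can the learned policy be analyzed directly, using only the mixing of individual arms?*

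The ingredients for such an analysis have precedents. Hong et al. [7] introduced the ID policy and observed that a fixed priority order lets the early arms settle, which frees budget for later ones. Zhang et al. [18] designed the reassignment that preserves this effect for heterogeneous arms. Comparing measures on a product space one coordinate at a time goes back to Dobrushin [2]. Appendix A gives detailed attributions.

**Our Contribution** We prove (1) from Hoeffding's inequality and elementary facts about finite Markov chains. The new step is a recursion over arm IDs (Lemma 4). Together with a short comparison lemma, it replaces both the Lyapunov analysis and its transfer. The empirical $N$-armed system is never analyzed, and the empirical arms need not mix. Under the same uniform mixing assumption, we obtain the stronger bound

$$O\Big(\sqrt{\tfrac{S+\log(SA/\eta)}{n}}\Big)+O\Big(\tfrac1{\sqrt N}\Big),$$

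with explicit constants.

## 2 Problem setup

The model is that of [16]. The arms have a finite state space $\mathcal S$ of size $S$ and a finite action space $\mathcal A$ of size $A$. Arm $i\in[N]$ has a transition kernel $p_i(s'\mid s,a)$, rewards $r_i(s,a)\in[0,r_{\max}]$, and costs $c_{k,i}(s,a)\in[0,c_{\max}]$ for $k\in[K]$. A distinguished action $0$ has zero cost of every type. Given the current states and actions, the arms move independently.

We write $\mathcal Z=\mathcal S\times\mathcal A$. The expectation of a function $f$ under a distribution $\lambda$ is written $\lambda f$, and $\mathrm{TV}(\lambda,\lambda')=\frac12\|\lambda-\lambda'\|_1$.

### 2.1 Policies and performance criterion

Let $S_{i,t}$ and $A_{i,t}$ be the state and action of arm $i$ at time $t$. Given budget levels $\alpha_1,\dots,\alpha_K>0$, a policy is feasible if

$$\sum_{i\in[N]}c_{k,i}(S_{i,t},A_{i,t})\le\alpha_kN\qquad\text{for all }k\text{ and }t.$$

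A stationary, possibly randomized, policy $\pi$ started from $\boldsymbol s_0\in\mathcal S^N$ has gain

$$\rho^\pi(\boldsymbol s_0)=\lim_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{i\in[N]}\mathbb E^\pi\, r_i(S_{i,t},A_{i,t}).$$

The optimal gain $\rho^\star(\boldsymbol s_0)$ is attained by a feasible stationary policy [11, Theorem 9.1.8].

### 2.2 LP relaxation and single-armed policies

The standard relaxation optimizes over probability distributions $y_1,\dots,y_N$ on $\mathcal Z$:

$$\rho^{\rm rel}=\max\ \frac1N\sum_i y_ir_i\tag{2a}$$

$$\text{subject to}\quad\frac1N\sum_i y_ic_{k,i}\le\alpha_k\quad\text{for all }k,\tag{2b}$$

$$\sum_{s,a}y_i(s,a)\,p_i(s'\mid s,a)=\sum_a y_i(s',a)\quad\text{for all }i,s'.\tag{2c}$$

A distribution $y_i$ *induces* the single-armed policy $\pi(a\mid s)=y_i(s,a)/\sum_{a'}y_i(s,a')$. Where the denominator vanishes, $\pi(\cdot\mid s)$ is uniform.

### 2.3 Learning under a generative model

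Rewards and costs are known. For each $(i,s,a)$, the learner draws $n$ independent samples from $p_i(\cdot\mid s,a)$ and forms their empirical distribution $\widehat p_i(\cdot\mid s,a)$. The *empirical LP* is (2) with $\widehat p_i$ in place of $p_i$, and its value is $\widehat\rho^{\rm rel}$. We measure the model error by

$$\varepsilon_i=\max_{s,a}\mathrm{TV}\big(\widehat p_i(\cdot\mid s,a),p_i(\cdot\mid s,a)\big),\qquad\varepsilon=\frac1N\sum_i\varepsilon_i.$$

## 3 Main result

For a stationary single-armed policy $\pi$, let $p^i_\pi(s,s')=\sum_a\pi(a\mid s)p_i(s'\mid s,a)$.

**Assumption 1** (Unichain and uniform mixing). *There is an integer $\tau_0\ge1$ such that, for every arm $i$ and every stationary single-armed policy $\pi$, the chain $p^i_\pi$ has a unique stationary distribution, and every row of $(p^i_\pi)^{\tau_0}$ is within total variation distance $1/4$ of it.*

This is the assumption of [17]. The version in [16] uses the $\ell_1$ distance and implies this one, because the distance to stationarity is nonincreasing in time. As in those papers, the assumption is applied to randomized policies. Appendix B shows that assuming it only for deterministic policies changes nothing but the constants.

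The plug-in policy $\widehat\pi_{\rm ID}$ (Algorithms 1 and 2 of [16], adapted from [18]) is built in three steps.

1. **Planning.** Take an optimal solution $(\widehat y_i)$ of the empirical LP. Let $\widehat\pi_i$ be the policy induced by $\widehat y_i$, and set $C_{k,i}=\widehat y_ic_{k,i}$. Call type $k$ *active* if $\sum_iC_{k,i}\ge\alpha_kN/2$.

2. **Reassignment.** If no type is active, keep the IDs. Otherwise set
$$\alpha_{\min}=\min_k\alpha_k,\qquad\delta=\frac{\alpha_{\min}}4,\qquad d=\Big\lceil\frac{(c_{\max}-\delta)K}{\alpha_{\min}/2-\delta}\Big\rceil.$$
Go through the blocks of new IDs $\{\ell d+1,\dots,(\ell+1)d\}$ for $0\le\ell<\lfloor N/d\rfloor$, and within each block go through the active types $k$. If the arms placed in the block so far have total $C_{k,i}$ below $\delta$, add an unplaced arm with $C_{k,i}\ge\delta$. Finally, give the unused IDs to the remaining arms at random. From now on, arms are indexed by their new IDs.

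3. **Execution.** At time $t$, independently draw ideal actions $A^{\rm ideal}_{i,t}\sim\widehat\pi_i(\cdot\mid S_{i,t})$. Arm $m$ is *blocked* if $\sum_{i\le m}c_{k,i}(S_{i,t},A^{\rm ideal}_{i,t})>\alpha_kN$ for some $k$. Blocked arms take action $0$, and the others take their ideal actions.

Since costs are nonnegative, step 3 is the same as serving the arms in order and stopping at the first violation of a budget.

Our bounds involve the constants

$$H=1+2\tau_0,\qquad\alpha=\min\{1,\alpha_{\min}/c_{\max}\},\qquad\kappa=\frac{\alpha^2}{16K}.$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $n\ge1$ and $0<\eta<1$. With probability at least $1-\eta$, every initial state $\boldsymbol s_0$ satisfies*

$$\rho^\star(\boldsymbol s_0)-\rho^{\widehat\pi_{\rm ID}}(\boldsymbol s_0)\le C'\sqrt{\frac{S+\log(SA/\eta)}n}+\frac{C''}{\sqrt N},$$

*where $C'=5r_{\max}H^2/\kappa$ and $C''=10r_{\max}(H/\kappa)^{3/2}$.*

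Since $N\ge1$, this implies (1), which is Theorem 1 of [16]. With the other parameters fixed, a gap of order $1/\sqrt N$ is reached with $n$ of order $N$, whereas (1) calls for $n$ of order $N^3\log N$.

We deduce Theorem 1 from a deterministic statement.

**Theorem 2.** *Suppose that the true kernels satisfy Assumption 1, and let $\widehat p_1,\dots,\widehat p_N$ be arbitrary transition kernels. For every outcome of the choices in steps 1 and 2, and every $\boldsymbol s_0$,*

$$\rho^\star(\boldsymbol s_0)-\rho^{\widehat\pi_{\rm ID}}(\boldsymbol s_0)\le r_{\max}\Big(\frac{7H^2}\kappa\,\varepsilon+\frac{10(H/\kappa)^{3/2}}{\sqrt N}\Big).$$

The case $\varepsilon=0$ recovers the $O(1/\sqrt N)$ planning guarantee of [18] under Assumption 1.

## 4 Technical Overview

Take $r_{\max}=c_{\max}=1$, and let $q_i$ be the long-run probability that arm $i$ is blocked. The main task is to bound $\sum_iq_i$.

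**Comparison with independent arms.** Without the budgets, the arms would be independent Markov chains. Suppose that arm $i$ can change a function of the system by at most $\Delta_i$. Then imposing the budgets changes the long-run mean of that function by at most $H\sum_iq_i\Delta_i$.

**Recursion over IDs.** Whether arm $m$ is blocked depends only on arms $1,\dots,m$. Replace the indicator of this event by a ramp of width $b$, so that each of these arms has influence at most $1/b$. The comparison gives

$$q_m\le\mathbb P\big(\text{independent arms }1,\dots,m\text{ leave less than }b\text{ of some budget}\big)+\frac Hb\sum_{i\le m}q_i.$$

**Solving the recursion.** Over the last $j=N-m$ arms, the feedback term amplifies the contribution of arm $m$ by $e^{O(j/b)}$. Reassignment leaves expected slack proportional to $j$ after arm $m$, so this contribution is $e^{-\Omega(j^2/N)}$ once $j$ is a large multiple of $b+N\varepsilon$. For a suitable $b$ of order $\sqrt N+N\varepsilon$, the decay outweighs the amplification, and $\sum_iq_i=O(b)$.

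Model error enters this recursion only by shifting expected total costs by $O(N\varepsilon)$. Per arm, the resulting loss is $O(\varepsilon)$, which is why the factor $N$ in (1) disappears.

## 5 Proof of the main result

Divide the rewards by $r_{\max}$, and the costs and budgets by $c_{\max}$. This does not change the policy, so we assume $r_{\max}=c_{\max}=1$.

We use Hoeffding's bounds [5]: if $Y$ is a sum of $m$ independent $[0,1]$-valued random variables, then for $\lambda,x\ge0$,

$$\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2m/8},\qquad\mathbb P(Y-\mathbb EY\ge x)\le e^{-2x^2/m}.\tag{3}$$

### 5.1 Comparison with independent arms

Under a single-armed policy $\pi$, the state–action pair of arm $i$ has the kernel

$$Q_i^\pi\big((s,a),(s',a')\big)=p_i(s'\mid s,a)\,\pi(a'\mid s').$$

Summing over $a'$ shows that any stationary distribution of $Q_i^\pi$ satisfies (2c). Conversely, if $y_i$ satisfies (2c) and induces $\pi$, then $y_i$ is stationary for $Q_i^\pi$. Both facts also hold for the kernel $\widehat Q_i^\pi$ built from $\widehat p_i$, with the empirical version of (2c).

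For a stochastic matrix $P$, let $\beta(P)$ be the largest total variation distance between two of its rows. This coefficient is submultiplicative, and Assumption 1 gives $\beta((p^i_\pi)^{\tau_0})\le1/2$. Taking $t\ge1$ steps of $Q_i^\pi$ amounts to drawing a state, taking $t-1$ steps of $p^i_\pi$, and drawing an action. Hence the rows of $(Q_i^\pi)^t$ converge to the unique stationary distribution $\mu_i^\pi$ of $Q_i^\pi$. Moreover, with $\beta_0=1$ and $\beta_t=2^{-\lfloor(t-1)/\tau_0\rfloor}$ for $t\geq 1$,

$$\beta\big((Q_i^\pi)^t\big)\le\beta_t,\qquad\sum_{t\ge0}\beta_t=H.\tag{4}$$

For a function $f$ on a product space, let $\Delta_i(f)$ be the largest change in $f$ caused by changing coordinate $i$ alone.

**Lemma 1** (Comparison). *Fix $I\subseteq[N]$ and single-armed policies $(\pi_i)_{i\in I}$. Put $Q_i=Q_i^{\pi_i}$ and $\mu=\bigotimes_{i\in I}\mu_i^{\pi_i}$. Let $\nu$ be any stationary distribution of a kernel on $\mathcal Z^I$ whose rows are product measures, $\widetilde Q(z,\cdot)=\bigotimes_{i\in I}\widetilde Q_i(z,\cdot)$. Define*

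$$e_i=\sum_z\nu(z)\,\mathrm{TV}\big(\widetilde Q_i(z,\cdot),Q_i(z_i,\cdot)\big).$$

*Then $|\nu f-\mu f|\le H\sum_{i\in I}e_i\Delta_i(f)$ for every $f:\mathcal Z^I\to\mathbb R$.*

*Proof.* Replacing one factor at a time shows that, for any function $g$ and any two product measures,

$$\Big|\Big(\bigotimes_i\lambda_i\Big)g-\Big(\bigotimes_i\lambda_i'\Big)g\Big|\le\sum_i\mathrm{TV}(\lambda_i,\lambda_i')\,\Delta_i(g).\tag{5}$$

Let $Q=\bigotimes_iQ_i$. Changing $z_i$ changes only the $i$th factor of $Q^t(z,\cdot)$, so (4) and (5) give $\Delta_i(Q^tf)\le\beta_t\Delta_i(f)$. Using $\nu=\nu\widetilde Q$ and then (5) again,

$$|\nu Q^tf-\nu Q^{t+1}f|=|\nu(\widetilde Q-Q)Q^tf|\le\beta_t\sum_ie_i\Delta_i(f).$$

Sum over $t\ge0$ and use $\nu Q^t\to\mu$. ∎

In particular, take $I=\{i\}$ and $\widetilde Q=\widehat Q_i^\pi$, so that $e_i\le\varepsilon_i$. Then every stationary distribution $u$ of $\widehat Q_i^\pi$ satisfies

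$$|ug-\mu_i^\pi g|\le H\varepsilon_i\qquad\text{for all }g:\mathcal Z\to[0,1].\tag{6}$$

### 5.2 Value and slack of the empirical LP

**Lemma 2** (Value). *We have $\rho^\star(\boldsymbol s_0)\le\rho^{\rm rel}\le\widehat\rho^{\rm rel}+2H\varepsilon/\alpha$.*

*Proof.* Under a feasible stationary policy, the long-run state–action frequencies of the arms satisfy (2b) and (2c), and their objective value is the gain. This proves the first inequality.

For the second, let $(y_i)$ be optimal for (2) and let $\pi_i$ be induced by $y_i$, so that $y_i=\mu_i^{\pi_i}$. Choose a stationary distribution $u_i$ of $\widehat Q_i^{\pi_i}$, and put $x=H\varepsilon/\alpha$. By (6), the family $u=(u_i)$ has objective value $U\ge\rho^{\rm rel}-H\varepsilon$, and its average type-$k$ cost is at most $\alpha_k+H\varepsilon\le(1+x)\alpha_k$.

Let $v_i$ be a stationary state–action distribution of empirical arm $i$ under the policy that always plays $0$. It has zero cost, so $(u+xv)/(1+x)$ is feasible for the empirical LP. Since rewards lie in $[0,1]$,

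$$\widehat\rho^{\rm rel}\ge\frac U{1+x}\ge U-x\ge\rho^{\rm rel}-\frac{2H\varepsilon}\alpha.\qquad∎$$

The next lemma is the property for which the reassignment was designed in [18]. We include its counting proof.

**Lemma 3** (Slack). *The reassignment is well defined, and for all $k\in[K]$ and $m\in[N]$,*

$$\sum_{i\le m}C_{k,i}\le\alpha_kN-\kappa(N-m)+1.$$

*Proof.* If $k$ is inactive, the left side is at most $\alpha_kN/2$, and $\kappa\le\alpha_k/2$ gives the claim.

Let $k$ be active. Then $2\delta N\le\sum_iC_{k,i}\le N$. Hence $\delta\le1/2$, and $d=\lceil K(1-\delta)/\delta\rceil$ lies in $[K,K/\delta]$. If exactly $D$ arms have $C_{k,i}\ge\delta$, then $2\delta N\le D+(N-D)\delta$, so

$$D\ge\frac{\delta N}{1-\delta}\ge\frac{KN}d.$$

Before its final random step, the procedure requests at most $K\le d$ arms per block and at most $KN/d$ arms in total. It therefore never lacks room or candidates, and each block receives total type-$k$ cost at least $\delta$.

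The IDs $m+1,\dots,N$ contain at least $(N-m)/d-2$ whole blocks. By the budget constraint of the empirical LP,

$$\alpha_kN-\sum_{i\le m}C_{k,i}\ge\sum_{i>m}C_{k,i}\ge\frac{\delta^2}K(N-m)-2\delta\ge\kappa(N-m)-1.\qquad∎$$

### 5.3 The number of blocked arms

Fix the kernels $\widehat p_i$ and the outcome of steps 1 and 2, and run $\widehat\pi_{\rm ID}$ on the true system from $\boldsymbol s_0$. The process

$$Z_t=\big((S_{i,t},A^{\rm ideal}_{i,t})\big)_{i\in[N]}$$

is a finite Markov chain, and $Z_t$ determines which arms are blocked. The time averages of its distributions converge to a stationary distribution $\nu$, which may depend on $\boldsymbol s_0$. Define

$$q_i=\nu(\text{arm }i\text{ is blocked}),\qquad F_m=\sum_{i\le m}q_i,\qquad\mu=\bigotimes_i\mu_i^{\widehat\pi_i}.$$

Given $Z_t=z$, the coordinates of $Z_{t+1}$ are independent. Coordinate $i$ has distribution $Q_i^{\widehat\pi_i}(z_i,\cdot)$ unless arm $i$ is blocked. Lemma 1 therefore applies with $e_i\le q_i$ and gives

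$$|\nu f-\mu f|\le H\sum_iq_i\Delta_i(f)\qquad\text{for all }f:\mathcal Z^N\to\mathbb R.\tag{7}$$

**Lemma 4** (Blocking). *Let $b=\sqrt{2HN/\kappa}+HN\varepsilon$. Then $F_N\le5b/\kappa$.*

*Proof.* Put $J=\lceil4b/\kappa\rceil$ and $\theta=H/b$, and note that $b\ge1+HN\varepsilon$. If $J\ge N$, then $F_N\le J\le5b/\kappa$. So assume $J<N$. From $b^2\ge2HN/\kappa$ and $4b/\kappa<N$ we get

$$\theta\le\frac{\kappa b}{2N}\le\frac12.\tag{8}$$

*The recursion.* Let $W_{k,m}(z)=\sum_{i\le m}c_{k,i}(z_i)$ and $\phi(x)=\min\{1,\max\{0,1+x/b\}\}$. Define

$$f_m(z)=\phi\Big(\max_k\big(W_{k,m}(z)-\alpha_kN\big)\Big).$$

This function is nonnegative and equals $1$ when arm $m$ is blocked. Also, $\Delta_i(f_m)\le1/b$ for $i\le m$, and $\Delta_i(f_m)=0$ for $i>m$. By (7),

$$F_m-F_{m-1}=q_m\le\nu f_m\le\mu f_m+\theta F_m.\tag{9}$$

*The term $\mu f_m$.* Suppose that $j=N-m\ge J$, so that $\kappa j\ge4b$. Since $\widehat y_i$ is stationary for $\widehat Q_i^{\widehat\pi_i}$, inequality (6) and Lemma 3 give

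$$\mu W_{k,m}\le\sum_{i\le m}C_{k,i}+HN\varepsilon\le\alpha_kN-\kappa j+b.$$

The function $f_m\le1$ vanishes unless some $W_{k,m}$ exceeds $\alpha_kN-b$. In that case $W_{k,m}$ exceeds its mean under $\mu$ by at least $\kappa j-2b\ge\kappa j/2$. The coordinates are independent under $\mu$, so (3), a union bound and (8) give

$$\mu f_m\le Ke^{-\kappa^2j^2/(2N)}\le Ke^{-2\kappa bj/N}\le Ke^{-4\theta j}.\tag{10}$$

*Summation.* Since $\theta\le1/2$, we have $(1-\theta)^{-1}\le e^{2\theta}$. Thus (9) and (10) give

$$F_m\le e^{2\theta}\big(F_{m-1}+Ke^{-4\theta(N-m)}\big)\qquad\text{for }1\le m\le N-J.$$

Iterating from $F_0=0$ and using $J\ge1$,

$$F_{N-J}\le K\sum_{m=1}^{N-J}e^{2\theta(N-J-m+1)-4\theta(N-m)}\le K\sum_{j\ge1}e^{-2\theta j}\le\frac K{2\theta}.$$

Each of the last $J$ arms adds at most $1$. Since $b\ge1$ and $1/\kappa\ge16K$,

$$F_N\le\frac{Kb}{2H}+\frac{4b}\kappa+1\le\frac{5b}\kappa.\qquad∎$$

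### 5.4 Proofs of the theorems

*Proof of Theorem 2.* Let $R(z)=\sum_ir_i(z_i)$ be the total reward of the ideal actions, so that $\Delta_i(R)\le1$. Each blocked arm lowers the collected reward by at most $1$. Applying (7) and then (6),

$$N\rho^{\widehat\pi_{\rm ID}}(\boldsymbol s_0)\ge\nu R-F_N\ge\mu R-(H+1)F_N\ge N\widehat\rho^{\rm rel}-HN\varepsilon-(H+1)F_N.$$

Lemmas 2 and 4 now give

$$\rho^\star(\boldsymbol s_0)-\rho^{\widehat\pi_{\rm ID}}(\boldsymbol s_0)\le\frac{3H\varepsilon}\alpha+\frac{5(H+1)}\kappa\Big(H\varepsilon+\sqrt{\frac{2H}{\kappa N}}\Big).$$

Since $H\ge3$, we have $5(H+1)\le20H/3$ and $3H/\alpha\le H^2/(16\kappa)$. The stated constants follow from $20/3+1/16<7$ and $20\sqrt2/3<10$. ∎

*Proof of Theorem 1.* The error $\varepsilon_i$ is the maximum of the $SA2^S$ differences $\widehat p_i(B\mid s,a)-p_i(B\mid s,a)$, where $(s,a)\in\mathcal Z$ and $B\subseteq\mathcal S$. Each difference is a centered average of $n$ independent indicators. By convexity and (3), for $\lambda\ge0$,

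$$\mathbb E\,e^{\lambda\varepsilon}\le\frac1N\sum_i\mathbb E\,e^{\lambda\varepsilon_i}\le SA\,2^Se^{\lambda^2/(8n)}.$$

Markov's inequality with $\lambda=4nx$ gives $\mathbb P(\varepsilon\ge x)\le SA\,2^Se^{-2nx^2}$. Hence, with probability at least $1-\eta$,

$$\varepsilon\le\sqrt{\frac{S+\log(SA/\eta)}{2n}}.$$

Substitute this into Theorem 2 and use $7/\sqrt2<5$. ∎

## A Related Work

We discuss planning first, then learning, and then the sources of the tools used above.

In *planning*, relaxing the budgets to time averages originates with Whittle [15], and the study of asymptotic optimality with Weber and Weiss [14]. Hong et al. [6] relate the real arms to independent simulated arms. There the simulation is part of the policy, whereas our independent arms appear only in the analysis. The ID policy [7] and its heterogeneous extension [18] were analyzed with Lyapunov functions. The policy studied here and the content of Lemma 3 come from [18]. Other policies have been analyzed for homogeneous WCMDPs [3, 8] and, under a different ergodicity condition, for heterogeneous arms [10]. All of these results assume a known model.

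In *learning*, the closest work is [16] and its full version [17]. For heterogeneous WCMDPs, Theorem 1 of [17] is (1) with its first term capped at $r_{\max}$. That form also follows from our Theorem 1, since the gap never exceeds $r_{\max}$. The full version has further results on a two-set policy for homogeneous restless bandits, which we do not address.

Among the *tools*, Lemma 1 is an instance of a known principle. It appears in Dobrushin-type comparison theorems [2, 12] and in Stein's method for stationary distributions [1, 13]. It can also be read as the classical simulation lemma, with the unconstrained product chain as the reference system. Its one-arm case (6) is a standard perturbation bound; see, for example, [9]. The first inequality of Lemma 2 is also standard [18], and the second uses the familiar device of restoring feasibility by mixing with a strictly feasible point. To our knowledge, the recursion (9), its use to analyze the ID policy, and the resulting statistical term free of $N$ are new.

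## B Mixing assumed only for deterministic policies

Suppose that Assumption 1 holds only for deterministic policies. Given a randomized policy $\pi$, let $\pi'$ choose a most likely action of $\pi$ in each state. Then $p^i_\pi\ge p^i_{\pi'}/A$ entrywise. Any two rows of $(p^i_{\pi'})^{\tau_0}$ have common mass at least $1/2$, so

$$\beta\big((p^i_\pi)^{\tau_0}\big)\le1-\tfrac12A^{-\tau_0}.$$

It follows that $p^i_\pi$ converges to a unique stationary distribution. It also follows that (4) holds with $\beta_t=(1-\frac12A^{-\tau_0})^{\lfloor(t-1)/\tau_0\rfloor}$ for $t\ge1$ and $H=1+2\tau_0A^{\tau_0}$. Section 5 uses no other consequence of Assumption 1. Theorems 1 and 2 therefore hold with this value of $H$, which is still independent of $N$, $n$ and $\eta$.
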